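\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\pf}[1]{\bigskip\noindent\textbf{Proof of #1.}\par\medskip}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large On the universality of stationary Markov chains with trivial tail sigma field among K-systems}

\bigskip

Abstract
\end{center}

We prove that an automorphism of a standard probability space is isomorphic to a stationary Markov chain, with Polish state space and trivial two-sided tail sigma field, if and only if it is a K-automorphism. Moreover, every integrable stationary sequence with the K property is a function of such a chain plus a coboundary with arbitrarily light tails. As an application we obtain such a chain with $E(S_n^2)/n\to1$ for which every centered law of variance at most $1$ is a limit point of $S_n/\sqrt n$. This disproves the central limit theorem stated in Peligrad (2022). We also treat nearest neighbor Markov fields, with forbidden patterns allowed. For $d\ge2$, every K-action of $\Z^d$ is isomorphic to such a field with trivial tail and countably many states. On $\Z^2$, a field with trivial tail and finitely many states can have an uncorrelated functional that fails the central limit theorem.

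\smallskip
\noindent\textit{Keywords:} Markov chains, Markov fields, tail sigma field, K-automorphisms, central limit theorem.

\smallskip
\noindent\textit{Mathematics Subject Classification} (2020): 60J05, 60G10, 60F05, 37A35, 60G60.

\section{Introduction}

A linear bound on the variance of the partial sums $S_n$ implies the central limit theorem (CLT) for additive functionals of two large classes of stationary Markov chains. These are the reversible ergodic chains (Kipnis and Varadhan (1986)) and the aperiodic Harris chains (Chen (1999)). Peligrad (2020) showed that the bound suffices for every totally ergodic chain if $S_n$ is centered at its conditional expectation given the two endpoints. Peligrad (2022) then proposed triviality of the two-sided tail sigma field as the condition under which this centering can be dropped. Without the Markov property that condition is insufficient, by an example of Bradley (2010). This raises a structural question: how special is a process that is Markov and also has a trivial two-sided tail?

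The shift of such a process is a K-automorphism. We show that there is no other restriction. Every K-automorphism, of finite or infinite entropy, is generated by a Markov chain on a Polish space with trivial two-sided tail. Given an integrable stationary sequence on the system, the chain can be chosen so that one of its additive functionals follows the partial sums of that sequence. The error is bounded in every $\mathbb L^p$, $p<\infty$, and is almost surely of smaller order than any prescribed sequence tending to infinity. Thus a limit theorem that tolerates such errors cannot hold for these chains unless it holds for integrable K-sequences in general. In particular, Theorems 1 and 2 of Peligrad (2022) are false as stated. We also give a direct counterexample to them.

In one dimension the state space has to be uncountable in general. A countable state chain with trivial tail is absolutely regular (see Bradley (2005), Section 3), and hence Bernoulli by the theory of Friedman and Ornstein (1970). We show that this obstruction disappears on $\Z^d$, $d\geq2$. There, nearest neighbor Markov fields with countably many states and trivial tail realize all K-actions. On $\Z^2$, even with finitely many states, trivial tail and summable covariances do not give the CLT. So these hypotheses cannot replace association in the theorem of Newman (1980). Our fields have forbidden patterns, and we make no claim about strictly positive specifications.

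Let us describe the closest earlier work. Any stationary sequence becomes Markov when its whole past is taken as the state, but the two-sided tail is then the full sigma field. Ornstein and Weiss (1975) showed that even a finite generator of a K-automorphism can have full two-sided tail. In the other direction, Thouvenot (2008), combined with the weak Pinsker theorem of Austin (2018), gives every K-automorphism of finite entropy a finite generator with trivial two-sided tail; see Proposition 16.9 in Austin's paper. That generator cannot be Markov unless the system is Bernoulli. Vershik (2004) attached Markov chains to K-automorphisms by quasi-similarity, and those chains have nontrivial tails. Particular Markov models that are K but not Bernoulli come from Kalikow (1982) and, for fields, from Hoffman (1999). Like Thouvenot, we start from iterated weak Pinsker splittings, which are studied systematically by Benzoni (2025). What we add is the Markov property, the control of partial sums, and the reduction to countably many states when $d\ge2$.

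\section{Results}

By a system we mean a measure preserving action $(T^x)_{x\in\Z^d}$ on a standard probability space $(\Omega,\cF,P)$. Sigma fields are taken modulo null sets. For a random variable $\xi$ we write $\xi_x=\xi\circ T^x$, and we say that $(\xi_x)$ generates the system if $\sigma(\xi_x,x\in\Z^d)=\cF$. With $|x|$ the maximum norm, the tail sigma field of $(\xi_x)$ is
\[
\cT=\bigcap_{n\ge1}\sigma(\xi_x,\ |x|\ge n).
\]
For $d=1$ this is the two-sided tail. The norm in $\mathbb L^2$ is written $\|\cdot\|$.

A K-system is one in which every nontrivial finite partition has positive entropy. A K-sequence is a stationary sequence whose shift is a K-system. By Rokhlin and Sinai (1961), this includes every stationary sequence with a trivial one-sided tail. It therefore includes all strongly mixing sequences and all stationary functions of i.i.d.\ sequences.

In the first three statements $d=1$.

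\begin{theorem}\label{ThIso}
A system is generated by a stationary Markov chain with Polish state space and trivial two-sided tail sigma field if and only if it is a K-system.
\end{theorem}

The chain can be adapted to a given sequence of partial sums.

\begin{theorem}\label{ThSums}
Let $X$ be an integrable random variable on a K-system. Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\psi(0)=0$. Then the chain $(\xi_n)$ in Theorem \ref{ThIso} can be chosen so that, for a measurable function $f$ and a random variable $g$,
\begin{equation}\label{cob}
X_n=f(\xi_n)+g_{n+1}-g_n\quad\text{a.s.},\qquad E\psi(|g|)\le1 .
\end{equation}
\end{theorem}

Put $S_n=\sum_{i=1}^nf(\xi_i)$. Given $\varepsilon>0$ and $a_n\to\infty$, choose $\psi$ with $\psi(t)\ge e^t-1+4t^2/\varepsilon^2$ and $\psi(\sqrt{a_n})\ge n^2$ for large $n$. Then $g$ has all moments and, using the Borel--Cantelli lemma,
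\begin{equation}\label{approx}
\sup_n\Big\|S_n-\sum_{i=1}^nX_i\Big\|\le\varepsilon,\qquad S_n-\sum_{i=1}^nX_i=o(a_n)\quad\text{a.s.}
\end{equation}
The coboundary in (\ref{cob}) cannot be omitted, because a K-sequence need not have a trivial two-sided tail.

If $E(S_n)=0$ and $E(S_n^2)/n\to1$, every limit law of $S_n/\sqrt n$ has mean zero and variance at most one. A trivial tail imposes nothing further.

\begin{corollary}\label{CorLaws}
There are a stationary Markov chain with trivial two-sided tail sigma field and a centered, square integrable $f$ with the following properties. We have $\big|\|S_n\|-\sqrt n\big|\le1$ for all $n$. Every law with mean zero and variance at most one is the limit in distribution of $S_n/\sqrt n$ along a subsequence.
\end{corollary}

For stationary sequences with many limit laws, without the Markov property, compare Voln\'y (1990).

\subsection{Markov fields with trivial tail}

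For $\Lambda\subset\Z^d$, let $\partial\Lambda$ be the set of sites outside $\Lambda$ with a nearest neighbor in $\Lambda$. We call $(\xi_x)$ a Markov field if, for every finite $\Lambda$, the conditional law of $\xi_\Lambda$ given $\xi_{\Lambda^c}$ depends only on $\xi_{\partial\Lambda}$. No positivity of these laws is required.

\begin{theorem}\label{ThField}
Let $d\ge2$. A system is generated by a stationary Markov field with countably many states and trivial tail sigma field if and only if it is a K-system.
\end{theorem}

\begin{theorem}\label{ThFinite}
There are a stationary Markov field $(\xi_z)_{z\in\Z^2}$ with $64$ states and trivial tail sigma field, and a function $f$ with values $\pm1$, such that:\newline
(i) the variables $f(\xi_z)$ are centered, and any three of them are independent;\newline
(ii) every subsequential limit law of $n^{-1}\sum_{z\in[1,n]^2}f(\xi_z)$ has mean $0$, variance $1$ and fourth moment at least $27/8$. In particular, none is normal.
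\end{theorem}

\subsection{An elementary example}

The following chain contradicts both theorems of Peligrad (2022) and needs no ergodic theory. Let $e^k_j$, $k\ge1$, $j\in\Z$, be independent symmetric signs, let $N_k=4^{k^2}$, and set
\[
\xi_n=(e^k_{n-j}:k\ge1,\ 0\le j<2N_k).
\]
This is a stationary Markov chain. The variables $\xi_m$, $|m|\ge n$, involve only the $e^k_j$ with $j\le-n$ or $j>n-2N_k$. These index sets decrease to the empty set, so $\cT$ is trivial by Kolmogorov's zero-one law.

Put $V^k_n=N_k^{-1}\sum_{j,l=0}^{N_k-1}e^k_{n-j-l}$ and $f(\xi_n)=\sum_k(V^k_n-V^k_{n-1})$. We have $\|V_1^k-V_0^k\|^2=2/N_k$ and $\|V_0^k\|^2\le2N_k$. Hence
\[
\frac{E(S_n^2)}n\le\sum_k\min\Big(\frac{2n}{N_k},\frac{8N_k}n\Big).
\]
This is bounded, and it tends to $0$ along $n=\sqrt{N_kN_{k+1}}$. For $n=N_k$, the coefficients of $e_1^k,\dots,e^k_n$ alone give $E(S_n^2)/n\ge1/3$. Since $S_n$ is linear in the signs, $E(S_n^4)\le3(ES_n^2)^2$. So $(S_n^2/n)$ is uniformly integrable, and $S_n/\sqrt n$ has no limit in distribution.

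The gap in that paper is in the proof of Lemma 4. It uses a Skorohod representation in which the copy of the chain does not depend on $n$. This would make $S_n/\sqrt n$ converge almost surely along a subsequence, which already fails for independent signs. The randomly centered CLT of Peligrad (2020) is not affected.

\section{Proofs}

Theorems \ref{ThIso}, \ref{ThSums} and \ref{ThField} rest on the weak Pinsker theorem and on Lemma \ref{LemCode} below. A factor is an invariant sub-sigma field, and $h$ denotes its entropy. The next result is Theorem A of Austin (2018) for $d=1$. For $d\ge2$ we need it only with $\cZ$ trivial; see his Theorem 15.1.

\begin{theorem}\label{ThAustin}
Consider a free ergodic system, a factor $\cZ$ of finite entropy, and $\varepsilon>0$. There are a factor $\cY\supset\cZ$ with $h(\cY)\le h(\cZ)+\varepsilon$ and a variable $B$ such that $(B_x)$ is i.i.d., is independent of $\cY$, and generates $\cF$ together with $\cY$.
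\end{theorem}

We also use some classical facts. Bernoulli actions of equal entropy are isomorphic (see Ornstein and Weiss (1987)), so $B$ may be taken integer valued. A free ergodic action of finite entropy has a finite generator (Krieger (1970), Katznelson and Weiss (1972)). Factors and countable products of K-systems are K-systems. A nontrivial K-system is ergodic and free: its stabilizer is a.s.\ constant, and a nonzero stabilizer forces zero entropy. Our theorems are obvious for the one-point system, which we now exclude.

In a K-system, let $\cZ_1\supset\cZ_2\supset\cdots$ be factors of finite entropy with $h(\cZ_k)\to0$. They will be trivial except in the proof of Theorem \ref{ThSums}. Iterating Theorem \ref{ThAustin} gives factors $\cF=\cY_0\supset\cY_1\supset\cdots$ and integer valued i.i.d.\ fields $(B^k_x)$, $k\geq1$, such that $(B^k_x)$ is independent of $\cY_k$ and
\begin{equation}\label{split}
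\cY_{k-1}=\cY_k\vee\sigma(B^k_x,x\in\Z^d),\quad\cZ_k\subset\cY_k,\quad0<h(\cY_k)\le h(\cZ_k)+2^{-k}.
\end{equation}
If a step returns a trivial $\cY_k$, we enlarge it by a Bernoulli direct factor of small positive entropy. Thus the action on each $\cY_k$ is free. For every $K$, the sigma field $\cY_K$ and the variables $B^k_x$, $k\le K$, $x\in\Z^d$, are jointly independent.

A function of a configuration is called local if it depends on finitely many coordinates. We write $\mathbf Z$ for the whole field $(Z_x)$. The next lemma makes each level a local function of the following one.

\begin{lemma}\label{LemCode}
Consider a K-system with a splitting (\ref{split}). For $k\ge1$, let $\delta_k>0$, and let $Z^k$ take values in a finite set $A_k\ni0$, with $\mathbf Z^k$ generating $\cY_k$. For $k\ge2$, let $w_k:A_k^{\Z^d}\to\{0,1\}$ be local, with $Z^{k-1}=0$ a.s.\ on $\{w_k(\mathbf Z^k)=0\}$; the choice $w_k\equiv1$ is allowed. Then there are $\cY_k$-measurable variables $Y^k\in A_k$ and local functions $\Phi_k$ such that, with $U^k=(B^k,Y^k)$:\newline
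(a) $P(Y^k\ne Z^k)\le\delta_k$, and the fields $\mathbf U^k$, $k\ge1$, together generate $\cF$;\newline
(b) for $k\ge2$, $Y^{k-1}=\Phi_k(\mathbf U^k)$ a.s., and $\Phi_k(b,y)=0$ whenever $w_k(y)=0$;\newline
(c) if $\xi$ is a function of $(U^k_x:k\ge1,\ |x|\le n_k)$ for some integers $n_k$, then $(\xi_x)$ has trivial tail.
\end{lemma}

\pf{Lemma \ref{LemCode}}

Let $(F_k)$ list a countable dense family of events, each infinitely often. The fields $\mathbf B^1,\dots,\mathbf B^k,\mathbf Z^k$ generate $\cF$. So $F_k$ is within $1/k$ of an event determined by $\mathbf B^1,\dots,\mathbf B^k$ and by finitely many of the $Z^k_x$, say $m_k\geq1$ of them. Decrease $\delta_k$ so that $\delta_km_k\le1/k$. The second assertion of (a) will then follow from the first.

We choose $\Phi_2,\Phi_3,\dots$ in turn, and let $t_k\ge1$ bound the number of sites on which $\Phi_k$ depends. The finite valued variable $Z^m$ is a function of $(\mathbf B^{m+1},\mathbf Z^{m+1})$. Hence there is a local $\Phi_{m+1}$ with values in $A_m$ such that
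\begin{equation}\label{err}
t_2\cdots t_m\,P\big(Z^m\ne\Phi_{m+1}(\mathbf B^{m+1},\mathbf Z^{m+1})\big)\le2^{-m}\min(\delta_1,\dots,\delta_m).
\end{equation}
We set $\Phi_{m+1}=0$ where $w_{m+1}=0$. This keeps it local and does not increase the error.

Define $Y^{m,m}=Z^m$ and, going downwards, $Y^{k-1,m}=\Phi_k(\mathbf B^k,\mathbf Y^{k,m})$ for $2\le k\le m$. Each $Y^{k,m}$ is $\cY_k$-measurable. A union bound at each level and (\ref{err}) give
\[
P(Y^{k,m+1}\ne Y^{k,m})\le2^{-m}\delta_k,\qquad m\ge k.
\]
So $Y^{k,m}$ is a.s.\ constant for large $m$. Its limit $Y^k$ satisfies (a). It satisfies (b) because $\Phi_k$ is local.

For (c), fix $K$. The fields $\mathbf Y^K$ and $\mathbf U^k$, $k>K$, are $\cY_K$-measurable. By (b), each $Y^k$ with $k<K$ is a local function of $\mathbf B^{k+1},\dots,\mathbf B^K,\mathbf Y^K$. Thus $\xi$ is determined by $\cY_K$ and finitely many $B^k_x$ with $k\le K$. Consequently
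\[
\cT\subset\bigcap_n\big(\cY_K\vee\sigma(B^k_x:k\le K,\ |x|\ge n)\big)=\cY_K.
\]
The equality uses independence. If $\varphi_1$ is bounded and $\cY_K$-measurable, and $\varphi_2$ is a bounded local function of $\mathbf B^1,\dots,\mathbf B^K$, the conditional expectation of $\varphi_1\varphi_2$ given the intersection is $\varphi_1E\varphi_2$. Such products span a dense subspace of $\mathbb L^2$.

Hence $\cT\subset\bigcap_K\cY_K$. This factor has zero entropy, so it is trivial. $\square$

\pf{Theorem \ref{ThIso}}

We first recall, for any $d$, why a generating field with trivial tail gives a K-system. Let $h_m(\alpha)$ be the entropy of a finite partition $\alpha$ under the action of $m\Z^d$. If $\alpha$ is determined by the $\xi_x$ with $|x|\le c$, then
\[
H(\alpha)\ge h_m(\alpha)\ge H(\alpha\mid\xi_x,\ |x|\ge m-c)\to H(\alpha).
\]
Since $|h_m(\alpha)-h_m(\beta)|\le H(\alpha|\beta)+H(\beta|\alpha)$, we get $h_m(\alpha)\to H(\alpha)$ for every finite $\alpha$. As $h_m(\alpha)\le m^dh_1(\alpha)$, the system is K.

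Conversely, consider a K-system with $d=1$. Take a splitting (\ref{split}) and finite generators $Z^k$ of $\cY_k$, and apply Lemma \ref{LemCode} with $w_k\equiv1$. Let $\Phi_k$ depend only on the coordinates in $[-r_k,r_k]$. Put $n_1=1$, $n_k=n_{k-1}+r_k+1$, and
\begin{equation}\label{state}
\xi_j=(U^k_{j+i}:k\ge1,\ |i|\le n_k).
\end{equation}
The state space is a countable product of countable discrete sets, so it is Polish. By (a) and (c), $(\xi_j)$ generates $\cF$ and has trivial tail.

It remains to check the Markov property. By (b), $Y^k_{n_k+1}$ is a function of the $U^{k+1}_i$ with $|i|\le n_{k+1}$, hence of $\xi_0$. So $\xi_1$ is a measurable function of $\xi_0$ and of $\beta=(B^k_{n_k+1})_{k\ge1}$. It suffices to show that $\beta$ is independent of $(\xi_j)_{j\le0}$. Let
\[
\mathcal H_K=\cY_K\vee\sigma(B^k_i:k\le K,\ i\le n_k).
\]
The fields $\mathbf Y^K$ and $\mathbf U^k$, $k>K$, are $\mathcal H_K$-measurable. By (b) and downward induction on $k$, so is $Y^k_i$ for $k<K$ and $i\le n_k$. Thus $\sigma(\xi_j,j\le0)\subset\mathcal H_K$. The first $K$ coordinates of $\beta$ are independent of $\mathcal H_K$, and $K$ is arbitrary. $\square$

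\bigskip

Lemma \ref{LemCode} alters variables on sets of small probability. Applied directly to $X$, this would produce errors that accumulate in the partial sums. We therefore expand $X$ in coboundaries and alter their transfer functions instead. Write $h(D)$ for the entropy of the factor generated by $D$.

\begin{lemma}\label{LemSeries}
Let $T$ be an ergodic aperiodic automorphism, $X$ an integrable variable, and $\eta>0$. There are a variable $v$ with $0\le v\le\eta$ and countably valued variables $D_k$ such that $H(D_k)<\infty$, $\sum_kh(D_k)<\infty$, and
\begin{equation}\label{series}
X=v\circ T-v+\sum_{k\ge1}(D_k\circ T-D_k)\quad\text{a.s.}
\end{equation}
\end{lemma}

\pf{Lemma \ref{LemSeries}}

Let $R_0=\Omega$. Choose $R_k\subset R_{k-1}$ maximal, modulo null sets, among the sets disjoint from their image under the map induced on $R_{k-1}$. The induced map returns to $R_k$ in two or three steps. Hence $3^{-k}\le P(R_k)\le2^{-k}$, and
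\[
\tau_k(\omega)=\min\{j\ge0:T^{-j}\omega\in R_k\}<3^k.
\]
Put $G_k=\sum_{j=1}^{\tau_k}X\circ T^{-j}$, so that $G_0=0$ and
\begin{equation}\label{tower}
G_k\circ T-G_k=X\quad\text{outside }T^{-1}R_k.
\end{equation}
Define
\[
I_k=\lfloor2^k(G_k-G_{k-1})/\eta\rfloor,\qquad D_k=\eta2^{-k}I_k,\qquad v=\sum_{k\geq1}(G_k-G_{k-1}-D_k).
\]
Then $0\le v\le\eta$. Almost every point lies outside $T^{-1}R_k$ for all large $k$, so (\ref{series}) follows from (\ref{tower}) by telescoping.

An integer valued variable $I$ satisfies $H(I)\le C+\log(1+E|I|)$. Since $E|I_k|\le1+6^kE|X|/\eta$, we get $H(D_k)<\infty$. We also get that the law of $I_k$ conditioned on $R_{k-1}$ has entropy $O(k)$. By (\ref{tower}), $D_k\circ T=D_k$ outside $T^{-1}R_{k-1}$. So the process of $D_k$ is determined by the times of visits to $R_{k-1}$ and by its values at these times. Therefore
\[
h(D_k)\le H(1_{R_{k-1}})+P(R_{k-1})\,O(k)=O(k2^{-k}).\qquad\square
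\]

\pf{Theorem \ref{ThSums}}

Choose $\eta>0$ with $\psi(\eta)\le1/2$ and apply Lemma \ref{LemSeries}. List the events $\{I_k=i\}$, $k\ge1$, $i\in\Z$, in one sequence $\Gamma_1,\Gamma_2,\dots$ Then $D_k=\sum_{j\in J_k}c_j1_{\Gamma_j}$, where the $c_j$ are constants and the sets $J_k$ partition the positive integers.

Let $\cZ_m$ be the factor generated by the $\Gamma_j$ with $j\ge m$. Let $\alpha_{k,m}$ be the partition generated by those with $j\in J_k$, $j\ge m$. For every $K$,
\[
h(\cZ_m)\le\sum_{k\le K}H(\alpha_{k,m})+\sum_{k>K}h(D_k)<\infty.
\]
Because $H(D_k)<\infty$, we have $H(\alpha_{k,m})\to0$ as $m\to\infty$. Hence $h(\cZ_m)\to0$.

Take a splitting (\ref{split}) for these factors. As $\Gamma_j\in\cY_j$, we can choose a finite generator $Z^j$ of $\cY_j$ with $\Gamma_j=\{Z^j\in A_j'\}$ for some $A_j'\subset A_j$. Apply Lemma \ref{LemCode} with $w_j\equiv1$ and
\[
\delta_j=2^{-j-1}\big(1+\psi(\eta+|c_1|+\dots+|c_j|)\big)^{-1},
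\]
and form the chain (\ref{state}). The proof of Theorem \ref{ThIso} applies to it.

Let $\Gamma'_j=\{Y^j\in A'_j\}$. Both $\Gamma_j'$ and $T^{-1}\Gamma_j'$ belong to $\sigma(\xi_0)$, because $n_j\ge1$. Also $P(\Gamma_j\triangle\Gamma_j')\le\delta_j$, so a.s.\ only finitely many of these symmetric differences occur. Thus the sums
\[
D_k'=\sum_{j\in J_k}c_j1_{\Gamma_j'},\qquad\gamma=\sum_jc_j(1_{\Gamma_j}-1_{\Gamma_j'})=\sum_k(D_k-D_k')
\]
have a.s.\ finitely many nonzero terms. By (\ref{series}), the series $\sum_k(D_k'\circ T-D_k')$ converges a.s. Its sum is $\sigma(\xi_0)$-measurable, and we call it $f(\xi_0)$. With $g=v+\gamma$ we obtain $X=f(\xi_0)+g\circ T-g$. Finally, splitting according to the last $j$ for which $\Gamma_j\triangle\Gamma_j'$ occurs,
\[
E\psi(|g|)\le\psi(\eta)+\sum_j\delta_j\,\psi(\eta+|c_1|+\dots+|c_j|)\le1.\qquad\square
\]

\pf{Corollary \ref{CorLaws}}

Centered laws of variance one are weakly dense among centered laws of variance at most one, as is seen by moving a small mass to two distant symmetric points. Choose centered laws $\nu_k$ of variance one such that each law in the larger class is a subsequential limit of $(\nu_k)$.

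Let $N_k=4^{k^2}$. Let $M^k\subset\Z$ be a stationary renewal set whose gaps are $N_k$ or $N_k+1$ with equal probability, and let $(V^k_n)_n$ be i.i.d.\ with law $\nu_k$. Take all these objects independent. Each $M^k$ is a function of an irreducible aperiodic finite chain, so together they form a K-system. The sequence
\[
J^k_n=(N_k+1/2)^{1/2}\,1_{\{n\in M^k\}}V^k_n,\qquad n\in\Z,
\]
is centered and orthonormal. The interval $[1,N_k]$ contains exactly one point of $M^k$ with probability $N_k/(N_k+1/2)$. So the law of $N_k^{-1/2}\sum_{n=1}^{N_k}J^k_n$ is at L\'evy distance $o(1)$ from $\nu_k$.

Put $\lambda_0=\pi$, $\lambda_k=(N_kN_{k+1})^{-1/2}$ and $\Theta_k=\{\lambda:\lambda_k<|\lambda|\le\lambda_{k-1}\}$. Let $(X^k_n)$ be the linear filter of $(J^k_n)$ with transfer function $1_{\Theta_k}$, and let $X_n=\sum_kX^k_n$. With respect to $d\lambda/2\pi$, the sequence $(X_n)$ has spectral density $1$, so it is orthonormal. The sequence $(X_n-J^k_n)$ has spectral density $2\cdot1_{\Theta_k^c}$. Hence
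\begin{align*}
\frac1{N_k}\Big\|\sum_{n=1}^{N_k}(X_n-J^k_n)\Big\|^2&=\frac1\pi\int_{[-\pi,\pi]\setminus\Theta_k}\frac{\sin^2(N_k\lambda/2)}{N_k\sin^2(\lambda/2)}\,d\lambda\\
&\le C\Big(N_k\lambda_k+\frac1{N_k\lambda_{k-1}}\Big)\to0.
\end{align*}
Thus the normalized sums of $(X_n)$ have all the required limit laws. Now apply Theorem \ref{ThSums} in the form (\ref{approx}), with $\varepsilon=1$. $\square$

\pf{Theorem \ref{ThField}}

Necessity was shown in the proof of Theorem \ref{ThIso}. For sufficiency, we record level $k$ only on a sparse connected set of walls, so that each site carries finitely many levels. Connectedness refers to the nearest neighbor graph.

\medskip
\textit{Step 1. Construction.} Take a splitting (\ref{split}). Let $L_k=2^k$ and $\Sigma_k(m)=\{x:|x-m|=2L_k\}$. The action on $\cY_k$ is free. By exhaustion, there is a stationary $\cY_k$-measurable set of markers $M^k\subset\Z^d$, at mutual distances greater than $L_k$, such that every site is within $L_k$ of a marker. The set $W^k=\bigcup_{m\in M^k}\Sigma_k(m)$ satisfies $P(0\in W^k)\le C/L_k$, and every site is within $3L_k$ of it.

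Let $V^k$ be a finite generator of $\cY_k$ that determines the event $\{0\in M^k\}$. Let $Z^k$ be a nonzero code for $(V^k_x:|x|\le3L_{k+1})$ if $0\in W^{k+1}$, and let $Z^k=0$ otherwise. Then $V^k$ is a local function of $\mathbf Z^k$. So $\mathbf Z^k$ generates $\cY_k$, and $M^k=M_k(\mathbf Z^k)$ for a local, shift equivariant rule $M_k$ defined on all of $A_k^{\Z^d}$. We add to $M_k(y)$ all sites farther than $L_k$ from it. The rule stays local, and now for \emph{every} $y$ each site is within $L_k$ of $M_k(y)$.

Put $W_k(y)=\bigcup_{m\in M_k(y)}\Sigma_k(m)$ and $w_k(y)=1_{\{0\in W_k(y)\}}$. Apply Lemma \ref{LemCode} with $\delta_k$ so small that
\begin{equation}\label{sparse}
\sum_kP\big(0\in W_k(\mathbf Y^k)\big)<\infty.
\end{equation}
Choose $r_k$ so that $M_k(y)\cap\Sigma_k(0)$, and $\Phi_k$ when $k\geq2$, depend only on the coordinates $|x|\le r_k$. Let $n_k=r_k+2L_k$. For a configuration $u=(u^k)$ with $u^k=(b^k,y^k)$, define the state at a site $s$ as the set of triples
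\begin{equation}\label{triples}
\big(k,\ m-s,\ (u^k_{m+z})_{|z|\le n_k}\big),\qquad m\in M_k(y^k),\quad|m-s|=2L_k.
\end{equation}
Let $\xi_s$ be this state for $u=(\mathbf U^k)_{k\ge1}$. By (\ref{sparse}) it is a.s.\ a finite subset of a fixed countable set, so there are countably many states. Every $U^k_x$ is recorded at some site. By (a) and (c), the stationary field $(\xi_s)$ generates $\cF$ and has trivial tail.

\medskip
\textit{Step 2. Geometry.} The sites that record $u^k_x$ form the set
\[
C_k(x;u)=\bigcup\{\Sigma_k(m):m\in M_k(y^k),\ |m-x|\le n_k\}.
\]
Since $d\ge2$, each sphere $\Sigma_k(m)$ is connected, and $\Sigma_k(m)$ meets $\Sigma_k(m')$ whenever $|m-m'|\le4L_k$. To see the latter, take a point common to the two solid cubes whose first coordinate is extreme for one cube and whose second is extreme for the other. We need three consequences.

(G1) \textit{$C_k(x;u)$ is connected, and $W_k(y)$ is connected and infinite.} For each $p$ with $|p-x|\le n_k-L_k$, pick a marker within $L_k$ of $p$. Neighboring $p$ give markers at distance at most $2L_k+1$. Every marker within $n_k$ of $x$ is within $2L_k$ of a picked one. The same argument applies to $W_k(y)$.

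(G2) \textit{If $|x-x'|\le2r_k$, then $C_k(x;u)$ meets $C_k(x';u')$, for any $u,u'$.} Take $p$ within $r_k$ of both $x$ and $x'$, and in each configuration a marker within $L_k$ of $p$. Their spheres meet.

(G3) \textit{If $s\in W_k(y^k)$ and $|x-s|\le r_k$, then $s\in C_k(x;u)$. For $k\geq2$, $C_k(x;u)$ also meets $C_{k-1}(s;u)$.} The first claim follows from $n_k=r_k+2L_k$. For the second, $C_{k-1}(s;u)$ contains a sphere of radius $2L_{k-1}$ surrounding $s$. The set $C_k(x;u)$ is connected, contains $s$ and has larger diameter, so it meets this sphere.

\medskip
\textit{Step 3. Gluing.} Fix a finite $\Lambda$ and an integer $K$. Let $\hat\Lambda\supset\Lambda$ be the set of sites that cannot be joined to infinity by a path avoiding $\Lambda$. Call $u=(u^1,\dots,u^K)$ admissible if $y^K=0$ on $\hat\Lambda$ and
\begin{equation}\label{rel}
y^{k-1}_s=\Phi_k\big((u^k_{s+x})_x\big)\qquad\text{for }2\le k\le K,\ s\in\Z^d.
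\end{equation}
Such a $u$ is determined by $b=(b^1,\dots,b^K)$ and $y^K$. Let $\zeta_s(u)$ be the state (\ref{triples}) formed with the levels $k\le K$. Fix a boundary value $\beta$, and let $\mathcal U_\beta$ be the set of admissible $u$ with $\zeta_{\partial\Lambda}(u)=\beta$.

For $u\in\mathcal U_\beta$, call $(k,x)$ a boundary index if $C_k(x;u)$ meets $\partial\Lambda$. These indices, and the values of $u$ at them, can be read from $\beta$. For any other index, (G1) shows that $C_k(x;u)$ lies in $\Lambda$ or outside $\Lambda\cup\partial\Lambda$. We call the index inner or outer accordingly. By (G2) with $x=x'$, the type of an index is the same for all $u\in\mathcal U_\beta$. There are finitely many inner indices.

Given $u,u'\in\mathcal U_\beta$, let $u''$ agree with $u'$ at the inner indices and with $u$ at the others. We claim that
\begin{equation}\label{glue}
u''\in\mathcal U_\beta,\qquad\zeta(u'')=\zeta(u)\text{ on }\Lambda^c,\qquad\zeta(u'')=\zeta(u')\text{ on }\Lambda.
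\end{equation}
The top level $y^K$ of $u''$ vanishes on $\hat\Lambda$, as it does for $u$ and $u'$. Fix $k$ and $s$. We check (\ref{rel}), when $k\geq2$, and the level $k$ part of the state at $s$. By (G2), the set $Q=\{(k,x):|x-s|\le r_k\}$ does not contain both an inner and an outer index. So $u''$ agrees on $Q$ with $u$ or with $u'$.

Suppose first that $s$ lies on a wall of level $k$ in neither $u$ nor $u'$. Then the same is true in $u''$, and level $k$ is absent from all three states at $s$. By (b), $y_s^{k-1}=0$ in $u$ and in $u'$. So both sides of (\ref{rel}) vanish for $u''$.

Suppose next that $s$ lies on such a wall in at least one of $u,u'$. By (G3), the set $Q\cup\{(k-1,s)\}$ does not contain both an inner and an outer index. So $u''$ agrees there with $u$ or with $u'$, and (\ref{rel}) holds. If $s\notin\Lambda$, then $Q$ has no inner index, by (G3). Hence $u''$ and $u$ have the same level $k$ markers on $\Sigma_k(s)$. The indices recorded in $\zeta_s(u)$ are not inner, so the level $k$ triples at $s$ are the same for $u''$ and $u$. If $s\in\Lambda$, the same argument applies with $u'$ and outer indices. This proves (\ref{glue}).

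Finally, if $(K,x)$ is inner, then $x$ is surrounded by a sphere contained in $\Lambda$. So $x\in\hat\Lambda$, and $y_x^K=0$ in both $u$ and $u'$. Therefore $u''$ has the same $y^K$ as $u$.

\medskip
\textit{Step 4. The Markov property.} For a fixed $y^K$, consider the set of $b$ that produce an element of $\mathcal U_\beta$, and suppose it is nonempty. By (\ref{glue}), it is the product of a countable set $\mathcal I$ of patterns on the inner indices and a set of patterns on the other indices. On this product, $\zeta_\Lambda$ is a function of the first component, and $\zeta_{\Lambda^c}$ is a function of the second. By the last paragraph of Step 3, neither $\mathcal I$ nor the function giving $\zeta_\Lambda$ depends on $y^K$.

Let $\Omega_K$ be the event that $W_k(\mathbf Y^k)$ misses $\partial\Lambda$ for all $k>K$. It belongs to both $\cY_K$ and $\sigma(\xi_{\partial\Lambda})$, and $P(\Omega_K)\uparrow1$ by (\ref{sparse}). On $\Omega_K$ these walls also miss $\hat\Lambda$, by (G1). So $(\mathbf U^1,\dots,\mathbf U^K)$ is admissible, by (b), and $\xi=\zeta$ on $\Lambda\cup\partial\Lambda$.

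Conditioning on $\cY_K$ fixes $\mathbf Y^K$ and all higher levels, and leaves $b$ with its product law. Hence, on $\Omega_K\cap\{\xi_{\partial\Lambda}=\beta\}$, the law of the inner pattern given $\cY_K\vee\sigma(\xi_{\Lambda^c})$ is the product law conditioned on $\mathcal I$. Thus on $\Omega_K$ the conditional law of $\xi_\Lambda$ given $\cY_K\vee\sigma(\xi_{\Lambda^c})$ is a function of $\xi_{\partial\Lambda}$. Since $\Omega_K\in\sigma(\xi_{\partial\Lambda})$, the same holds given $\sigma(\xi_{\Lambda^c})$. Let $K\to\infty$. $\square$

\pf{Theorem \ref{ThFinite}}

The field $(a_ib_j)$, built from two sequences of independent signs, fails the CLT (see Wang and Woodroofe (2013)), but its tail is not trivial. We replace its rows and columns by the paths of two random stirring processes.

\medskip
\textit{Step 1. Construction.} At each $z\in\Z^2$ toss an independent fair coin $\theta_z$. It selects one of the two ways to match the edges entering $z$ from the left and from below with the edges leaving to the right and upwards. This splits the edges into doubly infinite up-right paths. Given the coins, assign independent symmetric signs to the paths. Let $\kappa_z$ consist of $\theta_z$ and the signs of the two entering edges. This stationary field has $8$ states, and $\kappa_z$ determines the signs of the two leaving edges.

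The edges entering a square $D$ lie on distinct paths. So their signs $\sigma_D$ are independent, symmetric, and independent of all the coins. The values of $(\sigma_D,\theta_D)$ correspond bijectively to the configurations on $D$ in which neighbors agree about the sign of their common edge. Hence $\kappa_D$ is uniform on these configurations, and $\kappa$ is a Markov field.

\medskip
\textit{Step 2. The tail $\cT$ of $\kappa$ is trivial.} As in den Hollander and Steif (1997), we use the small entropy of boundaries. Let $D$ have side $m$. Tile a square $\Delta$ of side $Nm$ by translates $D_1,\dots,D_{N^2}$ of $D$, listed row by row from the lower left corner. Let $\mathcal G=\sigma(\kappa_z,z\notin\Delta)\supset\cT$. By Step 1, the law of $\theta_\Delta$ given $\mathcal G$ depends only on the signs of the $4Nm$ edges entering or leaving $\Delta$. Also, $\sigma_{D_i}$ is determined by $\mathcal G$ and the $\theta_{D_j}$, $j<i$. The chain rule and stationarity give
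\[
(N^2m^2-4Nm)\log2\le H(\theta_\Delta\mid\mathcal G)\le N^2H(\theta_D\mid\cT,\sigma_D).
\]
Letting $N\to\infty$, we see that $\theta_D$ is independent of $(\cT,\sigma_D)$.

Let $\varphi$ be a function of $\kappa_{D_0}$, for a square $D_0\subset D$. By what we just proved, $E(\varphi|\cT)=E(E(\varphi|\sigma_D)|\cT)$. So it suffices to show that $E(\varphi|\sigma_D)\to E\varphi$ in $\mathbb L^2$ as the distance $\ell$ from $D_0$ to $D^c$ tends to infinity. The coins $\theta_{D_0}$ are independent of $(\sigma_{D_0},\sigma_D)$ and can be averaged out. By linearity, we may then assume that $\varphi$ is the product $\chi_A$ of the signs over a nonempty set $A$ of edges entering $D_0$.

Follow the paths through $A$ backwards, and let $p(A')$ be the probability that they enter $D$ through the set of edges $A'$. Then $E(\chi_A|\sigma_D)=\sum_{A'}p(A')\chi_{A'}$. A single backward path takes independent fair steps left or down, so it uses a given entering edge of $D$ with probability at most $C/\sqrt\ell$. Therefore
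\[
\|E(\chi_A|\sigma_D)\|^2=\sum_{A'}p(A')^2\le\max_{A'}p(A')\le\frac{C\,\#A}{\sqrt\ell}\to0.
\]

\medskip
\textit{Step 3. The sums.} Let $\kappa'$ be an independent mirror image of $\kappa$, whose paths go up and left, and put $\xi_z=(\kappa_z,\kappa_z')$. By independence, this is a Markov field with $64$ states and trivial tail. Let $p(z)$ be the path of $\kappa$ entering $z$ horizontally, and $q(z)$ the path of $\kappa'$ entering $z$ vertically. Denote the signs of the paths by $a_p$ and $b_q$, and set $f(\xi_z)=a_{p(z)}b_{q(z)}$.

The map $z\mapsto(p(z),q(z))$ is injective. Indeed, let $z'-z=(i,j)\ne0$. If $p(z)=p(z')$, then $i\ne0$ and $ij\ge0$. If $q(z)=q(z')$, then $j\ne0$ and $ij\le0$. These are incompatible. So, given the coins, the sites are distinct edges of a bipartite graph on the paths. Any three such edges form a forest, which proves (i).

The square $[1,n]^2$ meets $2n$ paths of each kind. Its sites therefore define a $2n\times2n$ matrix $M$ of zeros and ones, with $n^2$ ones. Testing on constant vectors shows that its operator norm is at least $n/2$. If $c$ is the number of cycles of length four in the corresponding graph, then
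\[
n^4/16\le\operatorname{tr}\big((MM^{t})^2\big)\le4c+16n^3.
\]
For $S=\sum_{z\in[1,n]^2}f(\xi_z)$ we have $E(S^2\mid\text{coins})=n^2$ and
\[
E(S^4\mid\text{coins})=3n^4-2n^2+24c\ge\frac{27}8n^4-98n^3.
\]
Given the coins, $S$ is a quadratic form in independent signs. The inequality of Bonami (1970) gives $E(S^6)\le5^6n^6$. So the first four moments of $S/n$ pass to any limit in distribution, and (ii) follows. $\square$

\end{document}
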